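# Online Observability of Boolean Control Networks with Shared or Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean control network (BCN) is online observable if its initial state can be determined in one run by inputs that depend on the outputs seen so far. We ask which notions lie between this and offline observability, for BCNs with $N=2^m\ge4$ states.

If $k$ separately measured copies must share one input, we obtain a strict hierarchy that reaches offline observability exactly at $k=N/2$. With no restriction on the numbers of input and output nodes, the worst-case observation time is $\Theta\big(\binom{N/2+1}{k+1}\big)$, with absolute constants, for all $k\le N/5$. Its maximum over $k\le N/2$ is $2^{N/2}$ up to a polynomial factor. For fixed $k$, the order $N^{k+1}$ is attained with one output node and a bounded number of input nodes.

Delay gives no such hierarchy: a BCN that tolerates one step of output delay tolerates every finite delay.

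**Keywords:** Boolean control network, Observability, Population, Delay, Distinguishing sequence

## 1. Introduction

Kauffman (1969) modelled a cell as a collection of genes that switch each other on and off. An experimenter who probes such a system usually has imperfect feedback. A drug added to a dish reaches every cell in it, even when the cells are watched individually, and a measurement may arrive several steps late. This paper studies how these two limitations affect the determination of initial states.

### 1.1 Boolean control networks

A BCN has $\ell$ input nodes, $m$ state nodes and $n$ output nodes. The next state is a function of the current input and state, and the output is a function of the current state. An input may send two states to the same successor. If this happens before the outputs have told them apart, the difference between them is lost for good. Feedback helps because it tells the experimenter which inputs are currently harmless.

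### 1.2 Related work: observability and observation time

*Observability.* Zhang and Zhang (2016) compare four types of observability. In Type-III, or *offline*, observability (Cheng and Zhao, 2011), one input sequence distinguishes all initial states. Wu et al. (2019) introduced *online* observability and showed that it is strictly weaker. In automata theory, these two notions are the existence of a preset and of an adaptive distinguishing sequence.

*Observation time.* For Mealy machines with $N$ states, the worst-case length of a shortest adaptive distinguishing sequence is $N(N-1)/2$ (Sokolovskii, 1971; Rystsov, 1976; Lee and Yannakakis, 1994). For preset sequences it is $3^{(1+o(1))N/6}$ (Rystsov, 1980). Panteleev (2015) treats preset sequences for a subset of the states.

The method of Lee and Yannakakis can be applied to the product of $k$ copies of a BCN. It spends at most $N^k$ steps on each reduction of the uncertainty, so it gives a polynomial test for fixed $k$ and the time bound $kN^{k+1}$. For $k$ proportional to $N$, this bound is $2^{\Theta(N\log N)}$.

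*Shared inputs and delays.* Bertrand et al. (2019) steer many copies of a nondeterministic automaton to a target with a common input. Chen et al. (2018) study safety games under delay, and Vinarskii et al. (2025) study homing and synchronizing sequences for timed machines with output delays. We know of no earlier study of online determination of initial states under either limitation.

### 1.3 Our contribution

We define online observability for $k$ copies and delay $d$, and prove the following for $N\ge4$.

1. Without delay, the properties for $k=1,\dots,N/2$ are all different, and the last is offline observability.
2. With arbitrary numbers of input and output nodes, the worst-case time for $k\le N/5$ copies lies between $\frac1{11}\binom{N/2+1}{k+1}$ and $100\binom{N/2+1}{k+1}$. At $k=N/4$ it is $2^{N/2}$ up to a polynomial factor, which is exponentially more than any offline observable BCN needs.
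3. For each $k$, all delays $d\ge1$ give the same property. It consists of the undelayed property and a condition on a single input.

Our algorithm adapts the splitting tree of Lee and Yannakakis so that its nodes are families of sets. The main new step is a generating-function inequality for this tree (Lemma 3).

Section 2 fixes notation, and Section 3 defines the new properties. Section 4 gives the algorithm. Section 5 treats the observation time and Section 6 treats delay. Section 7 concludes, and the proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Boolean control networks

A BCN $\mathcal B$ has inputs $\mathcal I=\{0,1\}^\ell$, states $\mathcal S=\{0,1\}^m$, outputs $\mathcal O=\{0,1\}^n$ and updating rules
$$s(t+1)=\sigma(i(t),s(t)),\qquad o(t)=\rho(s(t)).$$
The rules are known and given by truth tables. We write $\sigma_i$ for $\sigma(i,\cdot)$. Throughout,
$$N=2^m\ge4,\qquad h=N/2 .$$
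In examples we list only the inputs that are needed. Their number can be raised to a power of two by duplicating one of them.

### 2.2 Observability of BCNs

An *output class* is a nonempty set $\rho^{-1}(o)$. An input $i$ is *safe* for a set of states if $\sigma_i$ is injective on it. It is safe for several sets if it is safe for each of them separately.

A BCN is *offline observable* if some input sequence produces different output sequences from all $N$ initial states. It is *online observable* if this can be achieved with $i(t)$ chosen as a function of $o(0),\dots,o(t)$.

## 3. The $k$-online observability of BCNs

Consider $k$ copies of $\mathcal B$ with arbitrary unknown initial states. All copies receive the same input, and the output of each copy is recorded separately.

**Definition 1 ($(k,d)$-observability).** A *$(k,d)$-controller* chooses $i(t)$ as a function of $t$ and of the outputs of the $k$ copies at times at most $t-d$. It *succeeds in time $T$* if distinct initial tuples in $\mathcal S^k$ give distinct output records on $[0,T]$.

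The BCN is *$(k,d)$-observable* if some such controller succeeds, and $\Gamma_{k,d}(\mathcal B)$ is then the least possible $T$. For $d=0$ we say *$k$-online observable* and write $\Gamma_k(\mathcal B)$.

Thus 1-online observability is the online observability of Wu et al.

The *candidates* of a copy are the initial states consistent with the inputs and with its outputs so far. Its *belief* is the set of current states reached from the candidates. A copy is *resolved* if it has only one candidate.

**Lemma 1.** *A controller that succeeds uses only inputs that are safe for all current beliefs. A controller that uses only such inputs succeeds in time $T$ iff, in every run, all beliefs are singletons at time $T$.*

**Example 1.** In the running example of Wu et al., input $i^0$ merges two states with output $o^1$, and input $i^1$ merges two states with output $o^3$. That BCN is online observable. It is not 2-online observable, because no input is safe when one copy shows $o^1$ and the other shows $o^3$.

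**Theorem 1.** *Let $\mathcal C_k$ be the class of $k$-online observable BCNs with $N$ states and any numbers of input and output nodes. Then*
$$\mathcal C_1\supsetneq\mathcal C_2\supsetneq\dots\supsetneq\mathcal C_{h}=\mathcal C_{h+1}=\cdots,$$
*and $\mathcal C_h$ is the class of offline observable BCNs with $N$ states.*

## 4. Algorithms for $k$-online observability

Fix $k$. A *position* is a nonempty list $X$ of at most $k$ subsets $X_j\subseteq\mathcal S$, each with at least two states. The sets may overlap. The beliefs of the unresolved copies, under safe inputs, are the main example.

A *frame* is a nonempty family $F$ of at most $k$ pairwise disjoint subsets of $\mathcal S$, each with at least two states. We call these subsets its *members*. The frame *holds* $X$ if every $X_j$ lies in a member and every member contains some $X_j$.

**Definition 2 (Splitting tree).** A splitting tree is a rooted tree of frames with root $\{\mathcal S\}$.

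- An *unprocessed* node has no children.
- A *processed* node carries a partition of each member into *parts*. Its children are all the frames obtained by selecting at least one part from every member.

A processed node *cuts* a subset of one of its members if that subset meets two parts.

Suppose that a processed node holds $X$. If it cuts no $X_j$, then exactly one child holds $X$, namely the family of parts that contain some $X_j$. If it cuts some $X_j$, then no child holds $X$. Moreover, a position held by a child is held by its parent. Hence the nodes that hold $X$ form a path from the root. We denote the last node of this path by $\nu(X)$.

If $i$ is safe for a frame $F$, the images of its members form a position $\sigma_iF$. The tree is built as follows.

**Step 1.** Process the root by partitioning $\mathcal S$ into output classes.

**Step 2.** Find an unprocessed node $F$ and an input $i$, safe for $F$, such that $G=\nu(\sigma_iF)$ is processed. If there is none, stop.

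**Step 3.** Process $F$ by putting two states of a member into the same part iff their images under $\sigma_i$ lie in the same part of $G$. Record $i(F)=i$ and return to Step 2.

In Step 3, the node $G$ cuts a set of $\sigma_iF$, so $F$ cuts one of its own members. Each child of $F$ therefore has more members than $F$ or covers fewer states. It follows that the procedure terminates. Note also that every member of a non-root node lies in an output class.

**Lemma 2.** *Suppose that all nodes are processed. Let $X$ be a position whose sets each lie in an output class, and let $F=\nu(X)$. Then $F$ is not the root, and $i=i(F)$ is safe for $X$. Furthermore, either some $\sigma_i(X_j)$ meets two output classes, or $\nu(\sigma_iX)$ is a non-root node processed before $F$.*

This suggests the *tree strategy*: apply $i(\nu(X))$, where $X$ lists the beliefs of the unresolved copies. To measure how often it can use a node, we give each frame the weight
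$$w(F)=1+\sum_{B\in F}(|B|-2).$$

**Lemma 3.** *In the tree built above, for every $r\ge1$, the non-root nodes with exactly $r$ members have total weight at most $4\binom{h+1}{r+1}$.*

**Theorem 2.** *A BCN is $k$-online observable iff all nodes are processed when the procedure stops. For fixed $k$, the procedure takes time polynomial in the size of the truth tables.*

## 5. Observability and observation time

**Theorem 3.** *Every $k$-online observable BCN satisfies*
$$\Gamma_k(\mathcal B)\le U_k:=4\sum_{r=1}^{k}(k-r+1)\binom{h+1}{r+1}.$$

We give two lower-bound constructions. In both, one copy needs quadratically many moves, and the other $k-1$ copies form a counter that must complete a cycle before each move. The counter copies cannot be resolved first, because the input that resolves them destroys the state of the remaining copy.

The separate ingredients are classical. Adjacent swaps give the quadratic bound for one copy (Sokolovskii, 1971; Lee and Yannakakis, 1994). Enumerations of subsets and odometers appear in lower bounds for preset experiments and careful synchronization (see Rystsov, 1980; Martyugin, 2010; Panteleev, 2015).

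**Example 2.** Let $2\le a\le h-k+1$. The states form a *line* $0,1,\dots,2a-1$ and $h-a$ disjoint *pairs*. The output classes are the individual pairs, the set $\{0,\dots,2a-2\}$, and the *top* $\{2a-1\}$.

List all sets of $k-1$ pairs as $K_1,\dots,K_M$, where $M=\binom{h-a}{k-1}$. To *move $K$ to $K'$* means to map the pairs in $K$ bijectively onto the pairs in $K'$, and to send both states of every other pair to $0$. The inputs are:

- $\mathrm{step}_j$, for $1\le j<M$, moves $K_j$ to $K_{j+1}$ and fixes the line.
- $\mathrm{swap}_p$, for $0\le p<2a-1$, moves $K_M$ to $K_1$ and exchanges $p$ and $p+1$ on the line.
- $\mathrm{read}$ sends one state of each pair to the top and all other states to $0$.

**Example 3.** Let $k\le N/4$, and put $R=\lfloor N/(2k)\rfloor-1$ and $L=N-(2k-1)(R+1)$. Then $R\ge1$ and $L\ge R+1$. The states are:

- *track* states $(j,p,\beta)$, with $1\le j<k$, $0\le p\le R$ and $\beta\in\{0,1\}$;
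- *path* states $x_0,\dots,x_R$;
- *queue* states $q_1,\dots,q_L$.

The output is $1$ on $x_R$ and on the states $(j,R,\beta)$, and is $0$ elsewhere. To *rewind* track $j$ means to send $(j,R,\beta)$ to $(j,0,\beta)$ and its other states to $(j,0,0)$. There are $k+2$ inputs, each of which fixes the states not mentioned.

- $c_j$, for $1\le j<k$, sends $(j,p,\beta)$ to $(j,\min(p+1,R),\beta)$ and rewinds tracks $1,\dots,j-1$.
- $\mathrm{adv}$ sends $x_p$ to $x_{\min(p+1,R)}$ and rewinds all tracks.
- $\mathrm{load}$ sends $q_p$ to $q_{p-1}$ for $p\ge2$, sends $q_1$ and all path states to $x_0$, and rewinds all tracks.
- $\mathrm{read}$ sends the states $(j,p,1)$ to $x_R$ and all other states to $x_0$.

**Theorem 4.**

*(a) The BCN of Example 2 is $k$-online observable, and $\Gamma_k\ge\binom{2a-1}{2}\binom{h-a}{k-1}$.*

*(b) The BCN of Example 3 is offline observable, and $\Gamma_k\ge(\lfloor N/(2k)\rfloor-1)^{k+1}$.*

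For fixed $k$, the worst case is therefore $\Theta(N^{k+1})$ already with one output node and $\lceil\log_2(k+2)\rceil$ input nodes. With more nodes, the bounds match uniformly in $k$.

**Theorem 5.** *Let $T_k(N)$ be the maximum of $\Gamma_k$ over $\mathcal C_k$. For $1\le k<N/4$,*
$$\frac1{11}\binom{N/2+1}{k+1}\le T_k(N)\le\frac{4}{(1-4k/N)^2}\binom{N/2+1}{k+1}.$$
*Moreover,*
$$\frac{2^{N/2}}{6N}\le T_{N/4}(N)\le\max_{k\le N/2}T_k(N)\le4N\,2^{N/2}.$$

By Theorem 1 and the bound of Rystsov (1980), $T_{N/2}(N)\le3^{(1+o(1))N/6}$. Since $3^{1/6}<2^{1/2}$, the worst case is not monotone in $k$ for large $N$. Adding a copy never makes a given BCN faster to observe, but enough copies remove the slowest BCNs from the class.

## 6. Observability and delay

Call an input *neutral* if it is safe for every output class. A neutral input may change the state.

**Theorem 6.** *Let $k\ge1$ and $d\ge1$.*

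*(a) A BCN is $(k,d)$-observable iff it is $k$-online observable and has a neutral input. In particular, the property does not depend on $d$.*

*(b) In that case, $\Gamma_{k,d}\le U_k+d(h-1)$.*

*(c) The maximum of $\Gamma_{1,d}$ over all $(1,d)$-observable BCNs with $N$ states is at least the larger, and at most the sum, of $\binom{N-1}{2}$ and $d(h-1)$.*

The controller waits for late outputs by applying the neutral input. Waiting moves the system to another position, but the tree strategy works from every position.

**Example 4.** Divide the states into pairs $P_1,\dots,P_h$, with output $1$ exactly on $P_1$. There are three inputs.

- $\mathrm{idle}$ is the identity.
- $\mathrm{shift}$ maps $P_j$ bijectively onto $P_{j-1}$ for $j\ge2$, and merges the two states of $P_1$.
- $\mathrm{read}$ sends the states of $P_1$ to different output classes, and merges the two states of every other pair.

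Shifting until the output is $1$ and then reading determines the initial state. The input idle is neutral, so this BCN tolerates every delay. It is not 2-online observable, since only idle is safe when the two copies start in different output classes.

The BCN in Example 1 has no neutral input. Thus, for a single copy, finite delays produce exactly one class strictly between online and offline observability.

## 7. Conclusions

Sharing the input gives $N/2-2$ classes strictly between online and offline observability, while delaying the output of a single copy gives one. With unrestricted numbers of input and output nodes, we determined the worst-case time up to an absolute constant for $k\le N/5$, and up to a polynomial factor for $k\le N/4$.

We have not determined the leading constant for fixed $k\ge2$. For two copies, Theorems 3 and 4(a) place the worst case between $(1/27-o(1))N^3$ and $(1/12+o(1))N^3$. The exponential rate when $k/N$ tends to a value strictly between $1/4$ and $1/2$ is also left open.

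## Appendix A. Proofs

### A.1 Proof of Lemma 1

The inputs are determined by the output record. By induction on time, the initial tuples that produce a given record are therefore exactly the product of the $k$ candidate sets.

If an input merges two states of a belief, take two tuples in this product that differ only in the corresponding two candidates. They reach the same current tuple with the same record, so their records agree forever.

If all inputs are safe, each belief is in bijection with its candidate set. The product is then a single tuple iff all beliefs are singletons. ∎

### A.2 Proof of Lemma 2

The node $F$ is processed and is the last node holding $X$, so it cuts some $X_j$. The root cuts no set of $X$, so $F$ is not the root. The input $i$ is safe for $F$, and hence for $X$.

Let $G$ be the node used when $F$ was processed. Since $G$ holds $\sigma_iF$ and $F$ holds $X$, the node $G$ holds $\sigma_iX$. By Step 3 it cuts $\sigma_i(X_j)$. Hence $\nu(\sigma_iX)=G$, and $G$ was processed before $F$. If $G$ is the root, then $\sigma_i(X_j)$ meets two output classes. ∎

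### A.3 Proof of Lemma 3

Write $f\preceq g$ for coefficientwise inequality of polynomials in $z$, and $[z^j]f$ for a coefficient. Define
$$g_1=1,\qquad g_c=(1+z)^{c/2}\quad(c\text{ even}),\qquad g_c=\big(1+\tfrac32z\big)(1+z)^{(c-3)/2}\quad(c\ge3\text{ odd}).$$
For all $a,b\ge1$,
$$g_ag_b\preceq g_{a+b}.\tag{1}$$
Indeed, if $a,b\ge2$ and one of them is even, equality holds. If both are odd and at least $3$, use $(1+\frac32z)^2\preceq(1+z)^3$. If one of them is $1$, use $1\preceq1+z\preceq1+\frac32z\preceq(1+z)^2$.

Direct expansion gives $[z]g_c=c/2$ for $c\ge2$. For all $c\ge1$ it gives
$$4\big([z]g_c+[z^2]g_c\big)=\frac{c(c+2)}2-\frac32\,\mathbf 1_{c\text{ odd}}.\tag{2}$$

Fix $r$, and put
$$Q_F=\prod_{B\in F}(g_{|B|}-1),\qquad\Psi(F)=4\,[z^{r+1}]\,(1+z)Q_F .$$

*All children.* A child of $F$ selects a nonempty set of parts from each member. By (1),
$$\sum_{F'\text{ child of }F}Q_{F'}\preceq\prod_{B\in F}\Big(\prod_{P\text{ part of }B}g_{|P|}-1\Big)\preceq Q_F .$$
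Consequently,
$$\sum_{F'\text{ child of }F}\Psi(F')\le\Psi(F).\tag{3}$$

*Children with $r$ members.* Let $F$ be a non-root node with $r$ members. We claim that
$$w(F)+\sum_{\substack{F'\text{ child of }F\\ |F'|=r}}\Psi(F')\le\Psi(F).\tag{4}$$
If $F$ is unprocessed, regard its members as partitioned into singletons, which creates no children. In either case $F$ cuts some member $B_0$, say of size $c$. Divide the parts of $B_0$ into two nonempty groups, with $a$ and $b$ states, so that $a+b=c$. Put
$$H=\prod_{B\ne B_0}(g_{|B|}-1),\qquad E=\sum_{B\ne B_0}(|B|-2).$$
Then $w(F)=c-1+E$, and
$$[z^{r-1}]H=\prod_{B\ne B_0}\frac{|B|}{2}\ge1+\frac E2 .$$

A child with $r$ members selects exactly one part from each member. For any collection of parts, $\sum(g_{|P|}-1)\preceq\prod g_{|P|}-1$. By (1), the polynomials $Q_{F'}$ of these children therefore sum to at most $(g_a+g_b-2)H$, coefficientwise. So $Q_F$ exceeds their sum by at least $\Delta H$, where
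$$\Delta=g_c-g_a-g_b+1\succeq(g_a-1)(g_b-1)\succeq0 .$$
By (2),
$$D:=4\big([z]\Delta+[z^2]\Delta\big)=ab+3\cdot\mathbf 1_{a,b\text{ both odd}}\ge\max(c-1,2).$$
All coefficients involved are nonnegative, so
$$4[z^{r+1}](1+z)\Delta H\ge D\,[z^{r-1}]H\ge D+\frac{DE}2\ge c-1+E=w(F).$$
This proves (4).

*Summation.* We show, by induction from the leaves, that the non-root nodes with $r$ members in the subtree of $F$ have total weight at most $\Psi(F)$. If $|F|>r$, there are no such nodes, because the number of members never decreases along a branch. If $|F|<r$ or $F$ is the root, use (3). Otherwise use (4).

At the root, $Q_F=(1+z)^h-1$, and so $\Psi(F)=4\binom{h+1}{r+1}$. ∎

### A.4 Proof of Theorems 2 and 3

(Necessity) Suppose that unprocessed nodes remain. Among them, take those with the fewest members. Among these, call *extremal* the ones that cover the most states.

Let $F$ be extremal and let $i$ be safe for $F$. The node $G=\nu(\sigma_iF)$ is unprocessed, since the procedure has stopped. It holds $\sigma_iF$, so $|G|\le|F|$, and hence $|G|=|F|$. Each member of $G$ thus contains the image of exactly one member of $F$. Since $G$ covers no more states than $F$ and $i$ is safe, these images are exactly the members of $G$. Thus $G=\sigma_iF$ is extremal too.

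Now write $F=\{B_1,\dots,B_r\}$. Let the initial state of copy $j$ range over $B_j$ for $j\le r$, and fix the initial states of the other copies. A successful controller must use safe inputs. By induction, the current sets of the first $r$ copies always form an extremal node, and each member of such a node lies in an output class. All these initial tuples therefore have the same record forever, a contradiction.

(Sufficiency and time) Suppose that all nodes are processed, and use the tree strategy. Its inputs are safe by Lemma 2. Put
$$\varepsilon(X)=\sum_j(|X_j|-1).$$
By Lemma 2, each step either lowers $\varepsilon$, or keeps $\varepsilon$ and replaces $\nu(X)$ by a node processed earlier. So a node is used at most once for each value of $\varepsilon$.

Suppose that a node $F$ with $r$ members holds $X$. Choose one set of $X$ inside each member. At most $k-r$ sets remain, so
$$r\le\varepsilon(X)\le\sum_{B\in F}(|B|-1)+(k-r)\max_{B\in F}(|B|-1)\le r-1+(k-r+1)\,w(F).$$
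Thus $F$ is used at most $(k-r+1)w(F)$ times. By Lemma 3, all copies are resolved within $U_k$ steps.

(Running time) Every weight is at least $1$. By Lemma 3, the tree has $O(N^{k+1})$ nodes for fixed $k$. Each round processes one node and can be carried out by trying all nodes and inputs. ∎

### A.5 Proof of Theorem 1

We have $\mathcal C_{k+1}\subseteq\mathcal C_k$, because a controller can simulate an extra copy. An offline observable BCN belongs to every $\mathcal C_k$.

Let $\mathcal B\in\mathcal C_h$, and build its tree with $k=h$. We construct an offline sequence one input at a time. Partition the initial states according to their output sequences so far. At most $h$ classes have two or more states. As long as the inputs are safe, the current images of these classes form a position $X$. Append $i(\nu(X))$.

By Lemma 2, this input is safe, and the partition is refined after finitely many steps. Eventually all classes are singletons, so $\mathcal B$ is offline observable.

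For strictness, let $k<h$. Divide $\mathcal S$ into $h$ pairs and make each pair an output class. For every set of $k$ pairs, provide an input that sends the two states of each of these pairs to different output classes, and merges the two states of every other pair. Then $k$ copies are resolved in one step. For $k+1$ copies in distinct pairs, no input is safe. ∎

### A.6 Proof of Theorem 4

(a) If no copy starts in $\{0,\dots,2a-2\}$, the input read resolves all copies. Otherwise at most $k-1$ pairs are occupied, and they lie in some $K_j$. The controller can then cycle safely through $K_j,\dots,K_M,K_1,\dots$, choosing any swap in each cycle. It brings every line state to the top in turn, which resolves all copies on the line. It then applies read.

For the lower bound, place $k-1$ copies in the distinct pairs of $K_1$. Place the last copy in $\{0,\dots,2a-2\}$, and follow the run in which it avoids the top for as long as it is unresolved. Such a run exists because at most one candidate is at the top at any time.

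While the last copy is unresolved, read is unsafe. When the other copies occupy $K_j$ with $j<M$, only $\mathrm{step}_j$ is safe. When they occupy $K_M$, only swaps are safe. Thus each swap costs $M$ steps.

The last copy is resolved only after all but one of its $2a-1$ candidates have reached the top. Their initial distances from the top are $1,\dots,2a-1$, and a swap raises at most one candidate, by one place. So at least $1+\dots+(2a-2)=\binom{2a-1}2$ swaps are needed.

(b) Let $W_0$ be the empty word, and put $W_j=(W_{j-1}c_j)^RW_{j-1}$. By induction, $W_j$ takes all states of tracks $1,\dots,j$ to place $R$. It rewinds a track only when all states that started on that track are at place $R$.

In the word $(\mathrm{adv}^R\,\mathrm{load})^L\,\mathrm{adv}^R$, insert $W_{k-1}$ before every letter, and append read. The resulting sequence distinguishes any two initial states:

- States at different places of one track first output $1$ at different times. The same holds for any two states of the path or queue.
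- States on tracks $j<j'$ have different outputs just after the $R$-th occurrence of $c_{j'}$.
- Just after the last adv, the states that started on tracks output $0$, and all others output $1$.
- The states $(j,p,0)$ and $(j,p,1)$ keep their last coordinates until read separates them.

For the lower bound, tell the controller that copy $j<k$ starts in $\{(j,0,0),(j,0,1)\}$ and that copy $k$ starts in the queue. This can only help it. Let the true initial state of copy $k$ be $q_L$. While that copy is unresolved, read is unsafe.

Regard the places of the track copies as the digits of a number in base $R+1$, with track 1 least significant. The input $c_j$ is safe only when all lower digits equal $R$, so it increases this number by at most one. The inputs adv and load are safe only when all digits equal $R$, and they reset the number to zero. Each use of adv or load therefore costs at least $(R+1)^{k-1}$ steps.

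After the $p$-th load, for $1\le p<L$, the belief of copy $k$ is $\{x_0,q_1,\dots,q_{L-p}\}$. Until adv has been used $R$ more times, this copy remains unresolved and load is unsafe. At least $(L-1)(R+1)$ uses of adv or load are thus needed. The total time is at least $R(R+1)^k\ge R^{k+1}$. ∎

### A.7 Proof of Theorem 5

For $k\le h/2$, put $b=\lfloor h/(2k)\rfloor\ge1$ and take $a=b+1$ in Example 2. By the union bound, a random $(k-1)$-subset of an $(h-1)$-set avoids $b$ given elements with probability at least $1-bk/h\ge\frac12$. Hence
$$\binom{h-a}{k-1}\ge\frac12\binom{h-1}{k-1}\ge\frac{k^2}{2h^2}\binom{h+1}{k+1}.$$
In particular $a\le h-k+1$, as Example 2 requires. Also,
$$\binom{2a-1}2=b(2b+1)\ge\frac34(b+1)^2\ge\frac{3h^2}{16k^2}.$$
Theorem 4(a) gives $T_k(N)\ge\frac3{32}\binom{h+1}{k+1}\ge\frac1{11}\binom{h+1}{k+1}$. At $k=h/2$, this binomial coefficient is a largest one in its row, so it is at least $2^{h+1}/(h+2)\ge2^{h+1}/N$. This proves both lower bounds.

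For $k<h/2$, put $\theta=(k+1)/(h+1-k)$. For $r\le k$ we have $\binom{h+1}{r}\le\theta\binom{h+1}{r+1}$. Moreover, $1-\theta\ge1-2k/h>0$. Thus
$$U_k\le4\binom{h+1}{k+1}\sum_{j\ge0}(j+1)\theta^j\le\frac{4}{(1-4k/N)^2}\binom{h+1}{k+1}.$$
Finally, $U_k\le4k\,2^{h+1}\le4N\,2^h$ for every $k\le h$. ∎

### A.8 Proof of Theorem 6

(Necessity in (a)) A $(k,d)$-controller is also a $(k,0)$-controller. It chooses $i(0)$ without seeing any output, so by Lemma 1 this input is safe for every output class.

(Sufficiency in (a), and (b)) Let $e$ be neutral. Call time $t$ a *fork* of a run if, for some copy, two different values of its output at time $t$ would each leave it at least two candidates. Whether $t$ is a fork depends only on the inputs and outputs before $t$.

*A run has at most $h-1$ forks.* Fix its input sequence, and partition $\mathcal S$ by output sequences, starting with the single class $\mathcal S$ before time $0$. Consider the sum of $\lfloor|C|/2\rfloor-1$ over the classes $C$ with $|C|\ge2$. It starts at $h-1$, is nonnegative, never increases, and decreases at each fork.

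*An undelayed strategy.* At time $t$, apply $e$ if there is a fork in $(t-d,t]$, and otherwise follow the tree strategy. All inputs are safe, and there are at most $d(h-1)$ waiting steps.

A fork at a positive time lowers $\varepsilon$. Hence the steps of the tree strategy with a given value of $\varepsilon$ are still consecutive, and the count in A.4 applies to them. This strategy finishes within $U_k+d(h-1)$ steps.

*Implementation with delay.* Run this strategy on virtual outputs. For each copy, the virtual output at time $t$ is the true output if the true copy still has at least two candidates after it. Otherwise it is the value that leaves the virtual copy the most candidates, with ties broken in a fixed order.

Every virtual copy keeps at least one candidate, so the virtual record is a possible run. A true copy agrees with its virtual copy as long as it is unresolved. All true copies are therefore resolved when the virtual run finishes.

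If $t$ is not a fork of the virtual run, then each virtual output at time $t$ is the maximizing value in both cases of its definition. It can thus be computed without seeing the true output.

At time $t$, the delayed controller knows the virtual run through time $t-d$, together with all its own past inputs. It extends this run until it meets a fork or has covered time $t$. If it meets a fork, the prescribed input is $e$. Otherwise it knows the current virtual position and can follow the tree strategy. This proves (a) and (b).

(c) For $k=1$, the nodes are single sets. A non-root node with $c$ states has weight $c-1$, and its parts, of sizes $c_j<c$, satisfy $\sum_j\binom{c_j}2\le\binom{c-1}2$. By induction, its subtree has weight at most $\binom c2$. The root of an observable BCN has at least two parts, so the non-root nodes have total weight at most $\binom{N-1}2$. Using this bound in place of Lemma 3 gives the upper bound in (c).

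Example 2 with $k=1$ and $a=h$ needs at least $\binom{N-1}2$ steps. Its swaps are neutral, so it tolerates every delay.

Finally, start Example 4 in $P_h$. A successful controller must shift $h-1$ times before it reads. Let $\tau_p$ be the time just after the $p$-th shift, with $\tau_0=0$.

For $0\le p\le h-2$, the runs starting in $P_{p+1}$ and in $P_h$ have the same outputs before $\tau_p$. They therefore receive the same inputs at times $\tau_p,\dots,\tau_p+d-1$. During this period, shift would merge the candidates of the first run, and read would merge those of the second. So all $d$ inputs are idle, and the total time is at least $d(h-1)$. ∎
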